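# Hubs Slow Down VaLUH: Lower Bounds and a Threshold for Sampling Sparse Vertex-Labeled Hypergraphs with Bounded Edge Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

VaLUH (Abuissa and Riondato, KDD 2026) is a suite of Markov chains that sample vertex-labeled hypergraphs with prescribed degrees and edge sizes. We show how far such chains can be improved. We consider inputs with $m$ edges of bounded size and smallest size $k\ge2$, all of whose realizations have $\Omega(m)$ distinct edges of size $k$. If the maximum degree $\Delta$ is below a small constant times $m^{1-1/k}$, then VaLUH and Chodrow's earlier chain all have relaxation time $\Theta(m)$. Above this cutoff, we give a condition on the degrees that forces a slowdown. Power laws with exponent $2<\gamma<2+1/(k-1)$ satisfy it. On them, VaLUH-D and Chodrow's chain need $\Omega(m\Delta^2)$ steps, the other two VaLUH chains need $\Omega(m^2)$, and every reversible chain that makes one Curveball trade per step needs $\Omega(\Delta^2)$. All three bounds are attained by a family of multigraphs with four hubs, in which $\Delta$ ranges from order $\sqrt m$ to order $m$.

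**Keywords:** Configuration Model, Markov Chain Monte Carlo, Spectral Gap

## 1 Introduction

To decide whether a pattern in a hypergraph is explained by its degrees and edge sizes, one compares the hypergraph with random ones that share these properties. When edges carry no identity, the natural null model is uniform over the *vertex-labeled hypergraphs* (VLHs) with these properties [7, 11].

Abuissa and Riondato [1] give three Markov chains (MCs) for this model: VaLUH-SMH, VaLUH-E, and VaLUH-D. Each dominates Chodrow's chain SC [7] in Peskun's order. In their experiments the speedup reaches about 6x, and VaLUH-D is usually the fastest. Explicit bounds on the number of steps are left open.

Peskun's order does not say how large the gain is, or how much is left to gain. We find that both depend on how the largest degrees compare with $m^{1-1/k}$, where $k$ is the *smallest* edge size. We call this quantity the *structural cutoff*, after its dyadic counterpart [4].

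**Contributions.** We study inputs with bounded edge sizes whose realizations all have linearly many distinct edges of size $k\ge2$.

- We give a condition on the degrees under which the multiplicity of one edge has large variance (Theorem 4.4). It yields lower bounds for the four chains, and for every other reversible choice of proposal and acceptance probabilities for a Curveball trade.
- We prove that all four chains have relaxation time $\Theta(m)$ when $\Delta$ is below a small constant times the cutoff (Theorem 4.6).
- For power-law degrees, we locate the transition at $\gamma_k=2+1/(k-1)$ (Corollary 4.7). As $\gamma$ falls below $\gamma_k$, the exponent of the relaxation time of every VaLUH chain jumps from 1 to at least 2.
- We match all three lower bounds on a family of multigraphs (Theorem 4.9). There VaLUH-D gains only a constant factor over SC, VaLUH-E gains $\Theta(\Delta^2/m)$, and the best possible gain is $\Theta(m)$.

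**Table 1: Relaxation times, under the assumptions above.**

| Degrees | SC, VaLUH-D | VaLUH-SMH, VaLUH-E | Best reversible trade chain |
|---|---|---|---|
| $\Delta\le c\,m^{1-1/k}$ | $\Theta(m)$ | $\Theta(m)$ | $O(m)$ |
| Power law, $2<\gamma<\gamma_k$ | $\Omega(m\Delta^2)$ | $\Omega(m^2)$ | $\Omega(\Delta^2)$ |
| Four hubs (Sect. 4.4) | $\Theta(m\Delta^2)$ | $\Theta(m^2)$ | $\Theta(\Delta^2)$ |

## 2 Related Work

Fu et al. [12] prove that Curveball [20] on binary matrices, i.e., on *edge-labeled* hypergraphs, has relaxation time at most $\binom m2$ for all margins. Polynomial mixing is also known for the switch chain on simple graphs with arbitrary degrees [17], and sharp spectral estimates are known for sparse regular bipartite graphs [21]. These chains have other stationary distributions than ours. In particular, our bound for VaLUH-D on power laws exceeds the bound of [12] by a polynomial factor.

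Dutta et al. [10] estimate how many steps separate effectively independent samples. For vertex-labeled multigraphs, their empirical linear rule comes with the condition $\Delta^2\le2m/3$. The case $k=2$ of our results proves, for the chains studied here, that a condition of this order is the right one. Landry et al. [15] give linear heuristics for stub-labeled hypergraphs.

Windisch [22] shows that walks with a fixed set of moves slow down when a polytope of fixed dimension is dilated. Our lower bounds use the same diffusive mechanism. The difficulty is to show that it arises in sparse hypergraphs of growing dimension, where the degrees do not force any edge to be repeated.

Large entries in uniform contingency tables were predicted by Barvinok [3] and established for block margins by Dittmer et al. [9]. Zhang and Garlaschelli [23] describe a related condensation in weighted networks. These works concern the distribution, not the chains.

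We use switching arguments in the tradition of McKay and Wormald (see, e.g., [13]). Our upper bounds build on the Bochner method [5], Caputo's reduction to three components [6], also used in [12], and drift arguments for Poincaré inequalities [2]. Parallel edges break the reduction to three components, and the new step in Theorem 4.6 repairs it.

## 3 Preliminaries

### 3.1 Hypergraphs

An *input* consists of positive degrees $\Delta=d_1\ge\dots\ge d_n$ and the sizes of $m$ edges. All sizes lie between $k$ and $K$, where $2\le k\le K$. Edges are sets of vertices, and a $k$-*edge* is an edge of size $k$.

We write a multiset of edges as its vector $x$ of multiplicities $x_e$, and we add, subtract, and compare multisets coordinatewise. The number of distinct edges in $x$ is $s(x)$. Let $\mathcal D\neq\emptyset$ be the set of VLHs that realize the input, and let $\pi$ be uniform on $\mathcal D$.

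**Definition 3.1.** An input is $\alpha$-*spread* if every $x\in\mathcal D$ has at least $\alpha m$ distinct $k$-edges.

For example, a $k$-uniform input with average degree $\bar d$ is $(1/\bar d)$-spread, because its edges cover all $n$ vertices. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $K$ and $\alpha$ and may change between occurrences.

### 3.2 Curveball trades

For a pair $\theta=\{a,b\}$ of distinct edges, let $[\theta]$ be the set of unordered pairs of edges with the same sizes and the same degree vector as $\theta$. Different members of $[\theta]$ share no edge, and $|[\theta]|\le4^K$. A *trade* replaces $\theta\le x$ with some $\theta'=\{a',b'\}\in[\theta]$, giving $x'=x-\theta+\theta'$. For $\theta'\ne\theta$, the transition probabilities are [1, Eqs. (5), (9), (13), (15)]

$$
\xi_{\rm SC}=\frac{2^{-|a\cap b|}}{\binom m2|[\theta]|},\qquad
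\xi_{\rm SMH}=\xi_{\rm E}=\frac{\min\{x_ax_b,(x_{a'}+1)(x_{b'}+1)\}}{\binom m2|[\theta]|},\qquad
\xi_{\rm D}=\frac{1}{\binom{\max\{s(x),s(x')\}}{2}|[\theta]|}. \tag{1}
$$

A *trade chain* is any MC on $\mathcal D$ that is reversible for $\pi$ and makes at most one trade per step.

### 3.3 Relaxation time

The Dirichlet form of a reversible MC $\xi$ is $\mathcal E(f)=\frac12\sum_{x,x'}\pi(x)\xi(x,x')(f(x)-f(x'))^2$. Its *relaxation time*, the inverse of its spectral gap, is

$$\tau=\sup_{f\text{ nonconstant}}\ \mathrm{Var}_\pi(f)/\mathcal E(f).$$

It governs how far apart samples must be taken. The mixing time at distance $1/4$ is at least $(\tau-1)\ln2$ [16, Ch. 12], so our lower bounds also hold for mixing times. By Eq. (1), $\tau_{\rm SMH}=\tau_{\rm E}$.

## 4 Relaxation Times in the VLH Configuration Model

Proofs not given in this section are in Appendix A.

### 4.1 Above the cutoff: hubs force heavy edges

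For a multiset of edges $y$, let $q(y)=\pi(x\ge y)$.

**Fact 4.1.** (a) *The value $q(y)$ is $1/|\mathcal D|$ times the number of VLHs with the degrees and edge sizes that remain after removing those of $y$. Hence it depends only on the degrees and edge sizes of $y$.*

(b) *Fix the edge sizes, the degrees of all vertices other than $u$ and $v$, and the sum of the degrees of $u$ and $v$. The number of VLHs does not decrease when these two degrees move closer together.*

Let $s_v^\ell$ be the number of distinct $k$-edges that contain $v$ and have multiplicity at least $\ell$. Define

$$M_\ell=\sum_v\lfloor d_v/\ell\rfloor,\qquad \Psi(\rho)=\sum_{\ell=1}^{\rho}M_\ell^{1-1/k}.$$

The key lemma says that a structural cutoff holds at every level of multiplicity.

**Lemma 4.2.** *If $d_v\le d_k$, then $\mathbb E_\pi s_v^\ell\le CM_\ell^{1-1/k}$ for all $\ell\ge1$.*

Larger edges cannot absorb the remaining degree.

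**Lemma 4.3.** *For an $\alpha$-spread input with $\Delta\le cm$, every $k$-edge $a$, and every $\ell\ge1$,*

$$\sum_{e\supsetneq a}q(\ell e)\le C2^{-\ell}q(\ell a).$$

A hub whose degree is well above $\Psi(\rho)$ must therefore spend it on $k$-edges of multiplicity greater than $\rho$.

**Theorem 4.4.** *There is $C_0=C_0(K,\alpha)$ with the following property. Consider an $\alpha$-spread input with $\Delta\le m/C_0$, and an integer $\rho\ge1$ such that*

$$\sum_{v:\,d_v\le d_k}\max\{0,\ d_v-C_0\Psi(\rho)\}>(k+1)\Delta. \tag{2}$$

*Let $h$ be the number of vertices of degree greater than $\rho$, and let $V=\rho^2/(24h^{2k})$. Then every trade chain has $\tau\ge V$, and*

$$\tau_{\rm SC},\ \tau_{\rm D}\ge c\,mV,\qquad \tau_{\rm E}\ge c\,m^2V/\Delta^2.$$

The slow statistic is the multiplicity of a single edge. VaLUH-D selects that edge with probability only $O(1/m)$, however many copies it has. Thus, sampling from the *set* of edges, which is its distinguishing feature, is costly on these inputs.

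### 4.2 Below the cutoff: linear relaxation time

We need one finite-dimensional estimate. Consider the ordered partitions $(A_1,A_2,A_3)$ of a set into blocks of fixed sizes between 1 and $K$. For a function $\Phi$ on them, let $R_{ij}\Phi$ be $\Phi$ minus its average over all re-splittings of $A_i\cup A_j$. Each $R_{ij}$ is an orthogonal projection.

**Lemma 4.5.** *There is $\delta=\delta(K)\in(0,1]$ such that, with $I,J$ ranging over $\{12,13,23\}$,*

$$\sum_{I\ne J}\langle R_I\Phi,R_J\Phi\rangle\ge\delta\sum_I\|R_I\Phi\|^2.$$

**Theorem 4.6.** *There is $c_0=c_0(K,\alpha)>0$ such that, for every $\alpha$-spread input with $\Delta\le c_0m^{1-1/k}$, each of the four chains has $cm\le\tau\le Cm$.*

The proof also shows that *edge-labeled* Curveball has $\tau=O(m)$ whenever $\Delta\le cm$. The slowdown in Theorem 4.4 is therefore caused by the change of target distribution.

### 4.3 Power laws and hubs: locating the threshold

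Fix $\gamma>2$ and $A\ge1$, and let $\beta=1/(\gamma-1)$. An input has *power-law degrees* if

$$A^{-1}(n/i)^\beta\le d_i\le A(n/i)^\beta\quad\text{for all } i.$$

Then $m=\Theta(n)$ and $\Delta=\Theta(m^\beta)$.

**Corollary 4.7.** *Fix $k,K,\gamma,A$ and $\alpha_0>0$. Consider inputs with power-law degrees and at least $\alpha_0m$ edges of size $k$, as $m\to\infty$.*

1. *If $\gamma>2+1/(k-1)$, all four chains have $\tau=\Theta(m)$.*
2. *If $\gamma<2+1/(k-1)$, then $\tau_{\rm SC},\tau_{\rm D}=\Omega(m^{1+2\beta})$, $\tau_{\rm E}=\Omega(m^2)$, and every trade chain has $\tau=\Omega(m^{2\beta})$.*

For instance, if a constant fraction of the edges are pairs and $\gamma=2.5$, then VaLUH-D needs $\Omega(m^{7/3})$ steps.

A few hubs already suffice, so the range in Theorem 4.6 is optimal up to the constant $c_0$.

**Corollary 4.8.** *Consider an $\alpha$-spread input in which $k+2$ vertices have degree $\Delta$ and all others have degree at most $D$. If $Cm^{1-1/k}\le\Delta\le m/C$, then $\tau_{\rm SC},\tau_{\rm D}\ge cm\Delta^2$, $\tau_{\rm E}\ge cm^2$, and every trade chain has $\tau\ge c\Delta^2$. Here the constants also depend on $D$.*

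### 4.4 Four hubs: the lower bounds are attained

Let $k=K=2$. Take four *hubs* of degree $\Delta$ and an even number $N$ of *leaves* of degree 1, so that $m=N/2+2\Delta$.

We define a *tuned chain* for this input. With probability $1/2$ it takes a step of SC. Otherwise it uniformly chooses a pair $uv$ of hubs and one of two proposals:

1. Uniformly choose a leaf $i$ adjacent to $u$ and a leaf $j$ adjacent to $v$, and trade $\{ui,vj\}$ for $\{uv,ij\}$.
2. Uniformly choose an oriented edge $(i,j)$ between leaves, and make the reverse trade.

It accepts by the Metropolis-Hastings rule, and stays put if a required edge is absent.

**Theorem 4.9.** *There is an absolute constant $C$ such that, for $C\sqrt N\le\Delta\le N/C$,*

$$\tau_{\rm SC},\ \tau_{\rm D}=\Theta(m\Delta^2),\qquad\tau_{\rm E}=\Theta(m^2).$$

*The minimum of $\tau$ over all trade chains is $\Theta(\Delta^2)$, and the tuned chain attains this order.*

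## 5 Conclusions and Future Work

On spread inputs with bounded edge sizes, the four chains have relaxation times within constant factors of each other below the structural cutoff. Above it, hubs can separate them polynomially, and they limit what any reversible trade chain can achieve.

Our results are asymptotic and make no claim about the particular datasets in [1]. Above the cutoff, we prove matching upper bounds only for the family of Sect. 4.4. Matching bounds for power laws remain open, as does the case $\gamma=\gamma_k$. To beat $\Omega(\Delta^2)$ on these inputs, a chain must give up reversibility or move many edges in one step.

## References

[1] M. Abuissa and M. Riondato. 2026. VaLUH: Fast algorithms for the configuration model of vertex-labeled undirected hypergraphs. In *KDD '26*.

[2] D. Bakry, F. Barthe, P. Cattiaux, and A. Guillin. 2008. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* 13.

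[3] A. Barvinok. 2010. What does a random contingency table look like? *Combin. Probab. Comput.* 19.

[4] M. Boguñá, R. Pastor-Satorras, and A. Vespignani. 2004. Cut-offs and finite size effects in scale-free networks. *Eur. Phys. J. B* 38.

[5] A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. 2006. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.* 232.

[6] P. Caputo. 2008. On the spectral gap of the Kac walk and other binary collision processes. *ALEA* 4.

[7] P. S. Chodrow. 2020. Configuration models of random hypergraphs. *J. Complex Networks* 8.

[8] P. Diaconis and M. Shahshahani. 1981. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57.

[9] S. Dittmer, H. Lyu, and I. Pak. 2019. Phase transition in random contingency tables with non-uniform margins. arXiv:1903.08743.

[10] U. Dutta, B. K. Fosdick, and A. Clauset. 2021. Sampling random graphs with specified degree sequences. arXiv:2105.12120.

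[11] B. K. Fosdick, D. B. Larremore, J. Nishimura, and J. Ugander. 2018. Configuring random graph models with fixed degree sequences. *SIAM Rev.* 60.

[12] W. Fu, Q. Qin, and G. Wang. 2026. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

[13] P. Gao and N. Wormald. 2014. Enumeration of graphs with a heavy-tailed degree sequence. arXiv:1404.1250.

[14] G. H. Hardy, J. E. Littlewood, and G. Pólya. 1952. *Inequalities* (2nd ed.). Cambridge University Press.

[15] N. Landry, Y. Luo, and P. S. Chodrow. 2026. Sampling from the hypergraph configuration model. arXiv:2612.22473.

[16] D. A. Levin and Y. Peres. 2017. *Markov Chains and Mixing Times* (2nd ed.). AMS.

[17] OpenAI. 2026. Polynomial mixing of the switch chain for every graphical degree sequence. Preprint, github.com/openai/math.

[18] H. J. Ryser. 1957. Combinatorial properties of matrices of zeros and ones. *Canad. J. Math.* 9.

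[19] R. P. Stanley. 1989. Log-concave and unimodal sequences in algebra, combinatorics, and geometry. *Ann. New York Acad. Sci.* 576.

[20] G. Strona, D. Nappo, F. Boccacci, S. Fattorini, and J. San-Miguel-Ayanz. 2014. A fast and unbiased procedure to randomize ecological binary matrices with fixed row and column totals. *Nat. Commun.* 5.

[21] K. Tikhomirov and P. Youssef. 2023. Sharp Poincaré and log-Sobolev inequalities for the switch chain on regular bipartite graphs. *Probab. Theory Related Fields* 185.

[22] T. Windisch. 2015. Rapid mixing and Markov bases. arXiv:1505.03018.

[23] Q. Zhang and D. Garlaschelli. 2020. Ensemble nonequivalence and Bose-Einstein condensation in weighted networks. arXiv:2012.09998.

## A Additional Theoretical Results

### A.1 The lower bounds

**Proof of Fact 4.1.** Part (a) follows from the bijection $x\mapsto x-y$.

For (b), replace each occurrence of $u$ or $v$ by a symbol $*$, and group the VLHs by the resulting multiset. Suppose that in one group $N_0$ edges have two symbols, and the distinct edges with one symbol have multiplicities $N_1,\dots,N_r$. A member of the group is specified by how many copies of each of the latter receive $u$. So the degree of $u$ has counting polynomial $z^{N_0}\prod_{i\ge1}(1+z+\dots+z^{N_i})$.

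Products of symmetric unimodal polynomials with nonnegative coefficients are symmetric and unimodal [19]. The center of symmetry is half the fixed degree sum in every group. Summing over the groups proves the claim. ∎

**Proof of Lemma 4.2.** Choose a set $T\ni v$ of $k$ vertices, all of degree at least $d_v$. Let $(e_1,\dots,e_k)$ be distinct $k$-edges containing $v$, and let $\sigma$ be the degree vector of $\sum_ie_i$. Then $\sigma_v=k$.

For each $u\in T$ with $\sigma_u=0$ in turn, move one unit of $\sigma$ from $v$ to $u$. Before each move $\sigma_v\ge2$, so the $u$-entry of $d-\ell\sigma$ exceeds its $v$-entry by at least $2\ell$. The move lowers this difference by $2\ell$. By Fact 4.1(b), it does not decrease the number of VLHs with degrees $d-\ell\sigma$ and the remaining edge sizes.

The final vector $\sigma'$ is positive on $T$, has entries at most $k$, and has sum $k^2$. Let $a$ consist of the vertices with entry $k$, padded to size $k$ with vertices of $T$. Subtracting the indicator of $a$ leaves nonnegative entries that are at most $k-1$ and sum to $k(k-1)$. List the copies of each vertex consecutively and deal them cyclically into $k-1$ piles. This gives $k$-edges $b_1,\dots,b_{k-1}$, with $a\subseteq T\cup b_1$. By Fact 4.1,

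$$q\Big(\ell\sum_ie_i\Big)\le q\Big(\ell a+\ell\sum_ib_i\Big).$$

Each tuple $(a,b_1,\dots,b_{k-1})$ arises at most $C$ times, since every $e_i$ lies in its union. Any state has at most $M_\ell$ distinct edges of multiplicity at least $\ell$, and there are at most $C$ choices of $a$ given $b_1$. Summing over $(e_1,\dots,e_k)$ gives

$$\mathbb E_\pi\big[s_v^\ell(s_v^\ell-1)\cdots(s_v^\ell-k+1)\big]\le CM_\ell^{k-1}.$$

By Jensen's inequality, $\mathbb E_\pi s_v^\ell\le k+CM_\ell^{1-1/k}$. The additive term can be absorbed when $M_\ell\ge1$, and otherwise $s_v^\ell=0$. ∎

**Proof of Lemma 4.3.** Let $e=a\cup\{w_1,\dots,w_r\}$ with $|e|=k+r\le K$, and let $y$ consist of copies of $a$ and $e$. Consider tuples $(b_1,\dots,b_r)$ of pairwise disjoint $k$-edges that are disjoint from $e$. Every state contains at least $(\alpha m-K^2\Delta)^r\ge(\alpha m/2)^r$ such tuples.

Let $z_i$ be the first vertex of $b_i$, and put

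$$b_1'=b_1\cup\{w_1,z_2,\dots,z_r\},\qquad b_i'=(b_i\setminus\{z_i\})\cup\{w_i\}\quad(i\ge2).$$

The multisets $e+\sum b_i$ and $a+\sum b_i'$ have the same degrees and sizes. Each tuple $(b_i')$ arises at most $C$ times. Since $w_i\in b_i'$, a state contains at most $\prod_id_{w_i}$ of these tuples. By Fact 4.1(a),

$$(\alpha m/2)^rq(y+e)\le\sum_{(b_i)}q\Big(y+e+\sum b_i\Big)=\sum_{(b_i)}q\Big(y+a+\sum b_i'\Big)\le Cq(y+a)\prod_id_{w_i}.$$

Applying this $\ell$ times gives $q(\ell e)\le q(\ell a)\prod_i(C_1d_{w_i}/m)^\ell$ for a constant $C_1$. If $C_1\Delta/m\le1/2$, then $\sum_w(C_1d_w/m)^\ell\le2^{1-\ell}C_1K$. Summing over $w_1,\dots,w_r$ and $1\le r\le K$ finishes the proof. ∎

**Proof of Theorem 4.4.** *Two heavy edges.* Call a $k$-edge $a$ *heavy* if $x_a>\rho$. Let $\varepsilon_v$ be the sum of $x_a-\rho$ over the heavy edges containing $v$. Then $d_v-\varepsilon_v$ equals $\sum_{\ell\le\rho}s_v^\ell$ plus the number of larger edges containing $v$, counted with multiplicity.

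Suppose $d_v\le d_k$. Every larger edge containing $v$ contains a $k$-edge containing $v$. By Lemmas 4.2 and 4.3, the expected number of these larger edges is at most $C\sum_\ell2^{-\ell}\mathbb E_\pi s_v^\ell\le CM_1^{1-1/k}$. Hence $\mathbb E_\pi(d_v-\varepsilon_v)\le C_0\Psi(\rho)/2$ if $C_0$ is large enough.

Apply Markov's inequality to the sum of $d_v-\varepsilon_v$ over the vertices that contribute to Eq. (2). With probability at least $1/2$, we get $\sum_v\varepsilon_v>(k+1)\Delta$.

A family of $k$-sets that pairwise share $k-1$ vertices either has $k-1$ common vertices or lies in one $(k+1)$-set. If the heavy edges formed such a family, then $\sum_v\varepsilon_v$ would be at most $k\Delta$ in the first case and $(k+1)\Delta$ in the second. So, with probability at least $1/2$, there are heavy edges $a,b$ with $|a\setminus b|\ge2$. All their vertices have degree greater than $\rho$. Thus some fixed such pair $\theta=\{a,b\}$ is heavy with probability at least $1/(2h^{2k})$.

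*Variance.* Fix $\theta'\in[\theta]\setminus\{\theta\}$, and partition $\mathcal D$ into lines in the direction $\theta'-\theta$. On each line, $x_a$ is uniform on consecutive integers. A line through a state where $a$ and $b$ are heavy has at least $\rho+1$ points, so $x_a$ has variance at least $\rho^2/12$ on it. Therefore $\mathrm{Var}_\pi(x_a)\ge V$.

*Dirichlet forms.* A trade changes $x_a$ by at most 1. So $\mathcal E(x_a)$ is the stationary probability that $x_a$ decreases in one step, which equals the probability that it increases. It is at most 1 for every trade chain. By Eq. (1), it is at most $2/m$ for SC and at most $2/(\alpha m)$ for VaLUH-D.

For VaLUH-E, the probability of an increase is at most the fraction of the $\binom m2$ pairs of edge copies that can be traded to create $a$. In such a pair, either both edges meet $a$, or one strictly contains $a$. There are at most $(k\Delta)^2$ pairs of the first kind. By Lemma 4.3, the expected number of the second kind is at most $m\sum_\ell\sum_{e\supsetneq a}q(\ell e)\le Cm$. Equation (2) implies $\Delta\ge\Psi(1)\ge\sqrt m$. Hence $\mathcal E(x_a)\le C\Delta^2/m^2$.

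Each claim now follows from $\tau\ge V/\mathcal E(x_a)$. ∎

### A.2 The linear bound

**Proof of Lemma 4.5.** Let $R=R_{12}+R_{13}+R_{23}$. Suppose that a nonconstant $\Phi$ is an eigenfunction of $R$ with eigenvalue $\lambda\le1$. For some transposition $\sigma=(u\,v)$ of the ground set, $\varphi=\Phi-\Phi\circ\sigma$ is nonzero. It has the same eigenvalue and satisfies $\varphi\circ\sigma=-\varphi$. Let $\varphi^*>0$ be its maximum.

At any maximizer, $u$ and $v$ lie in different blocks $i$ and $j$. Antisymmetry gives $R_{ij}\varphi=\varphi^*$ there, and the other two terms of $R\varphi$ are nonnegative. Since $\lambda\le1$, both vanish. So any re-splitting that involves the third block leads to another maximizer.

Take $w$ in the third block. Exchange $u$ with $w$, then $v$ with $w$, then $u$ with $w$. Each exchange preserves maximality, and together they apply $\sigma$. This gives $\varphi^*=-\varphi^*$, a contradiction.

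There are finitely many triples of sizes, so all positive eigenvalues of $R$ are at least $1+\delta(K)$. Expanding $\|R\Phi\|^2\ge(1+\delta)\langle\Phi,R\Phi\rangle$ proves the lemma. ∎

**Proof of Theorem 4.6.** Taking $c_0$ small makes $m$ large and $\Delta/m$ small. In this proof, $\theta$ and $\eta$ denote pairs of *disjoint* edges, and inner products use counting measure on $\mathcal D$. For $f:\mathcal D\to\mathbb R$ and $\theta\le x$, put

$$g_\theta(x)=f(x)-\frac1{|[\theta]|}\sum_{\theta'\in[\theta]}f(x-\theta+\theta'),\qquad Lf(x)=\sum_{\theta\le x}g_\theta(x).$$

The operator $L$ is symmetric, and $Q:=\langle f,Lf\rangle=\sum_x\sum_{\theta\le x}g_\theta(x)^2$. By Eq. (1), each of the four chains has $\mathcal E(f)\ge Q/\big(\binom m2|\mathcal D|\big)$.

The kernel of $L$ consists of the constants. Indeed, exchanges of single vertices between two edges connect $\mathcal D$ [18]. To exchange $u\in a\setminus b$ with $v\in b\setminus a$, take an edge of $x$ disjoint from $a\cup b$ and a vertex $w$ in it. Exchange $u$ with $w$, then $v$ with $u$, then $w$ with $v$, each time using the current version of this third edge. All three trades involve disjoint edges.

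For the upper bound it thus suffices to prove $\|Lf\|^2\ge cmQ$, since every positive eigenvalue of $L$ is then at least $cm$.

*Step 1: expanding the square.* We have $\|Lf\|^2=\sum_x\sum_{\theta,\eta\le x}g_\theta g_\eta$. Let $F$ be the sum of the terms with $\theta+\eta\le x$. Group them by $y=x-\theta-\eta$ and by the classes $[\theta]$ and $[\eta]$.

On one group, put $\Phi(\theta,\eta)=f(y+\theta+\eta)$. Let $R$ and $R'$ subtract the mean in the first and second argument, respectively. These projections commute, so the group contributes $\langle R\Phi,R'\Phi\rangle=\|RR'\Phi\|^2\geq 0$. Also,

$$g_\theta(x)-g_\theta(x-\eta+\eta')=RR'\Phi(\theta,\eta)-RR'\Phi(\theta,\eta').$$

It follows that

$$\sum_x\sum_{\theta+\eta\le x}\sum_{\eta'\in[\eta]}\big(g_\theta(x)-g_\theta(x-\eta+\eta')\big)^2\le CF. \tag{3}$$

In the remaining terms, $\theta$ and $\eta$ share an edge of multiplicity 1. Define

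$$G_e(x)=\sum_{\theta\le x,\ \theta\ni e}g_\theta(x),\qquad U=\sum_x\sum_{e:\,x_e\ge1}G_e(x)^2,\qquad U_1=\sum_x\sum_{e:\,x_e=1}G_e(x)^2.$$

The sum $U_1$ counts each remaining term once, except that some terms with $\theta=\eta$ are counted twice. Hence

$$\|Lf\|^2\ge F+U_1-Q. \tag{4}$$

*Step 2: a lower bound on $U$.* Expand $U$ into terms $g_{\{e,a\}}g_{\{e,b\}}$. Those with $a=b$ are nonnegative. Each $a$ meets at most $K\Delta$ other edges $b$, so the terms where $a\ne b$ intersect sum to at least $-2K\Delta Q$.

In the other terms, $e,a,b$ are pairwise disjoint. Group them by $y=x-e-a-b$, the union of the three edges, and their sizes. Apply Lemma 4.5 to $\Phi(A_1,A_2,A_3)=f(y+A_1+A_2+A_3)$. Within a group, each unordered partition corresponds to equally many ordered ones. Every $\theta\le x$ is disjoint from at least $\alpha m-2K\Delta$ distinct edges of $x$. These terms therefore sum to at least $\delta(\alpha m-2K\Delta)Q$, and

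$$U\ge cmQ. \tag{5}$$

*Step 3: removing parallel edges.* We show that

$$U\le2U_1+C(F+Q). \tag{6}$$

Fix an edge $e$ and $k$ of its vertices $v_1,\dots,v_k$. A *route* from a state $x$ with $x_e\ge1$ is a tuple $(b_1,\dots,b_{k-1})$ of pairwise disjoint edges of $x$, all disjoint from $e$. At least $B=(\alpha m/2)^{k-1}$ routes start at each such state.

Put $e_0=e$ and $x^0=x$. Step $i$ of the route exchanges $v_i\in e_{i-1}$ with the first vertex of $b_i$. It trades $\eta=\{e_{i-1},b_i\}$ for $\eta'=\{e_i,b_i'\}$ and leads to a state $x^i$. Since $v_i\in b_i'$ and $v_k\in e_i$, we have two counting bounds for fixed $e$.

- At most $C\Delta^k$ routes end at a given state. Indeed, the edges $b_1',\dots,b_{k-1}',e_{k-1}$ determine the route and its start, up to $C$ choices.
- At most $C\Delta^{i-1}m^{k-1-i}\le Cm^{k-2}$ routes have given $x^{i-1}$ and $\eta$ at step $i$. Here we choose $b_1',\dots,b_{i-1}'$ and $b_{i+1},\dots,b_{k-1}$.

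Now let $x_e\ge2$, so that one copy of $e$ is untouched by the route. Write $z=x^{i-1}$ and $z'=x^i$. Among the four edges of $\eta$ and $\eta'$, only $b_i$ is disjoint from $e$. Hence

$$G_e(z)-G_e(z')=\sum_{\theta\ni e,\ \theta+\eta\le z}\big(g_\theta(z)-g_\theta(z')\big)+\mathbb 1(z_{b_i}=1)\,g_{\{e,b_i\}}(z).$$

By Cauchy–Schwarz, the square of this difference is at most

$$2m\sum_{\theta\ni e,\ \theta+\eta\le z}\big(g_\theta(z)-g_\theta(z')\big)^2+2g_{\{e,b_i\}}(z)^2.$$

Sum this bound over $e$, over $x$ with $x_e\ge2$, over routes, and over steps, with weight $1/B$. By the second counting bound, each $(e,i,z,\eta)$ has total weight at most $C/m$. The first part is then at most $CF$, by Eq. (3). The second is at most $C(\Delta/m)Q$, because $e_{i-1}$ has at most $\Delta$ choices given $e$, $z$, and $b_i$.

Along each route,

$$G_e(x)^2\le2G_e(x^{k-1})^2+2k\sum_i\big(G_e(x^{i-1})-G_e(x^i)\big)^2.$$

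The first counting bound now gives $U-U_1\le(2C\Delta^k/B)\,U+C(F+Q)$. For small $c_0$ we have $C\Delta^k/B\le1/4$, which proves Eq. (6).

Equations (4) to (6) give $\|Lf\|^2\ge U/C-2Q\ge cmQ$, as required.

*The lower bound.* Let $e$ occur in some state, and let $p=\pi(x_e\ge1)$. Counting routes from both ends gives $0<p\le C\Delta^k/B\le1/4$. For $f=\mathbb 1(x_e\ge1)$, the variance is at least $3p/4$. A single copy of $e$ is removed with probability at most $2/(\alpha m)$ in each chain. Hence $\mathcal E(f)\le2p/(\alpha m)$, and $\tau\ge cm$.

*Edge-labeled Curveball.* Run the same argument with labeled edges. Every labeled edge occurs once, so $U_1=U$ and Step 3 is unnecessary. The rest of the upper bound uses only $\Delta\le cm$. ∎

### A.3 The corollaries

In this subsection, constants may depend on all the fixed parameters.

**Proof of Corollary 4.7.** The $k\alpha m$ largest degrees sum to at most $C\alpha^{1-\beta}m$, with $C$ independent of $\alpha$. For small $\alpha$ this is less than $k\alpha_0m$, so fewer than $\alpha m$ distinct $k$-edges cannot carry all the edges of size $k$. The input is therefore $\alpha$-spread.

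In case 1, $\beta<1-1/k$, and Theorem 4.6 applies.

In case 2, $\kappa=(1-1/k)/\beta$ is less than 1. Only indices $i\le n(A/\ell)^{1/\beta}$ contribute to $M_\ell$, so $M_\ell\le Cn\ell^{-1/\beta}$. For $\rho=\lfloor\epsilon n^\beta\rfloor$ with $\epsilon>0$, this gives

$$\Psi(\rho)\le Cn^{1-1/k}\rho^{1-\kappa}\le C\epsilon^{1-\kappa}n^\beta.$$

Since $\sum_i i^{-\beta}$ diverges, there is a constant $r$ with $\sum_{i=k}^rd_i>2(k+1)\Delta$. Choose a constant $\epsilon$ with $C_0\Psi(\rho)\le d_r/2$. Then Eq. (2) holds, $\rho=\Theta(\Delta)$, and $h=O(1)$. Apply Theorem 4.4. ∎

**Proof of Corollary 4.8.** We have $M_\ell\le Km$ for $\ell\le D$, and $M_\ell\le(k+2)\Delta/\ell$ for $\ell>D$. Thus

$$\Psi(\rho)\le D(Km)^{1-1/k}+k\big((k+2)\Delta\big)^{1-1/k}\rho^{1/k}.$$

Take $\rho=\lfloor\epsilon\Delta\rfloor$ with $\epsilon$ small, and take the constant $C$ in the statement large. Then $C_0\Psi(\rho)<\Delta/(k+2)$, so Eq. (2) holds, and $h=k+2$. ∎

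### A.4 Four hubs

**Proof of Theorem 4.9.** The input is $(1/2)$-spread and $m=\Theta(N)$, so Corollary 4.8 gives the lower bounds. We prove the upper bounds.

Let $y=(y_{uv})$ be the six multiplicities between hubs. Hub $u$ is adjacent to $t_u=\Delta-\sum_vy_{uv}$ leaves, and there are $z=(N-\sum_ut_u)/2\ge N/4$ edges between leaves. Every $y\ge0$ with $t\ge0$ occurs, with probability

$$\mu(y)\propto\frac1{2^z\,z!\prod_ut_u!},\qquad\text{so that}\qquad\frac{\mu(y+uv)}{\mu(y)}=\frac{t_ut_v}{2z+2}. \tag{7}$$

*Step 1: removing the leaves.* Permutations of the leaves act transitively on the states with a given $y$. A transposition that changes the state is a trade of disjoint edges, which has probability at least $c/m^2$ in each chain. Each trade arises from at most two transpositions. A uniform transposition of distinct elements has spectral gap $2/(N-1)$ [8]. Hence $\mathbb E\,\mathrm{Var}(f\mid y)\le Cm\,\mathcal E(f)$.

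The function $g=\mathbb E(f\mid y)$ is the average of $f$ over leaf permutations. By symmetry and convexity, $\mathcal E(g)\le\mathcal E(f)$. It remains to bound $\mathrm{Var}_\mu(g)$.

Call $y$ and $y+uv$ *neighbors*. A *square move* trades one perfect matching $\{a,b\}$ of the hubs for another, $\{a',b'\}$. Define

$$\mathcal N=\sum_{\text{neighbors }y,y'}\min\{\mu(y),\mu(y')\}\,(g(y)-g(y'))^2,$$

$$\mathcal S=\sum_{\text{square moves }y\to y'}\mu(y)\min\{y_ay_b,(y_{a'}+1)(y_{b'}+1)\}\,(g(y)-g(y'))^2.$$

An edge $uv$ can be traded with any of the $z\ge N/4$ edges between leaves, so every chain has $\mathcal E(g)\ge c\,\mathcal N/m$. By Eq. (1), VaLUH-E also has $\mathcal E(g)\ge c\,\mathcal S/m^2$. By Eq. (7), the tuned chain has $\mathcal E(g)\ge\mathcal N/24$. All the upper bounds therefore follow from

$$\mathrm{Var}_\mu(g)\le C\big(N\mathcal N+\min\{\mathcal S,\ \Delta^2\mathcal N\}\big). \tag{8}$$

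*Step 2: restricting to typical states.* Let $J$ be the set of integers in $[10^{-7}\sqrt N,\,10^4\sqrt N]$, and let $\mathcal B=\{y:t\in J^4\}$. We claim that every $y\notin\mathcal B$ has a neighbor $y^*$ with $\mu(y^*)\ge48\mu(y)$.

If $t_ut_v\ge96N$ for some $u\ne v$, add $uv$ and use Eq. (7). Otherwise, order the hubs so that $t_1\ge\dots\ge t_4$. It suffices to find an edge $uv$ of $y$ with $(t_u+1)(t_v+1)\le N/96$ and remove it. There are two cases.

- If $t_1>10^4\sqrt N$, then $t_2<\sqrt N/100$. The degrees of hubs $2,3,4$ in $y$ sum to more than $\Delta$, so some edge joins two of them. Use that edge.
- Otherwise $t_4<10^{-7}\sqrt N$ and $t_1\le10^4\sqrt N$. Use any edge of $y$ at hub 4.

Each $y^*$ has at most 12 neighbors. For any real $\lambda$, comparing $g(y)$ with $g(y^*)$ gives

$$\sum_{y\notin\mathcal B}\mu(y)(g(y)-\lambda)^2\le\tfrac12\,\mathbb E_\mu(g-\lambda)^2+2\mathcal N.$$

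Hence

$$\mathrm{Var}_\mu(g)\le2\sum_{y\in\mathcal B}\mu(y)(g(y)-\lambda)^2+4\mathcal N. \tag{9}$$

By Eq. (7), neighbors have comparable probabilities within any bounded distance of $\mathcal B$.

*Step 3: fixed $t$.* Fix $t\in J^4$ with even sum. It determines the difference between the two multiplicities in each perfect matching of the hubs. For example, $y_{12}-y_{34}=(t_3+t_4-t_1-t_2)/2$. Let $p_i$ be the smaller multiplicity in the $i$-th matching. Given $t$, the vector $p$ is uniform on the integer points of a triangle $\{p\ge0:\ p_1+p_2+p_3=r(t)\}$, where $r(t)=\Delta-O(\sqrt N)$.

Consider the MC on this triangle that freezes a random coordinate and resamples the other two. Two states that differ by one unit transfer can be coupled so that they coalesce when their common coordinate is frozen. In the other two cases, the quantile coupling keeps them one transfer apart. This contraction gives a spectral gap of at least $1/3$ [16, Thm. 13.1], as in [12, Lemma 5.3]. So

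$$\mathrm{Var}(g\mid t)\le\sum_i\mathbb E\big[\mathrm{Var}(g\mid t,p_i)\mid t\big].$$

Hardy's inequality states that $\sum_{i\ge1}(\sum_{j\ge i}a_j)^2\le4\sum_{j\ge1}j^2a_j^2$ [14, Thm. 331]. Applied from both ends of a line $\{0,\dots,\ell\}$, it gives, for any function $\phi$,

$$\sum_j\big(\phi(j)-\phi(\lfloor\ell/2\rfloor)\big)^2\le4\sum_{j<\ell}\min\{j+1,\ell-j\}^2\big(\phi(j+1)-\phi(j)\big)^2.$$

A step along a line is a square move, and its weight here is at most its weight in $\mathcal S$. Writing $\mu(t)$ for the marginal of $t$, we get $\sum_{t\in J^4}\mu(t)\mathrm{Var}(g\mid t)\le C\mathcal S_{\mathcal B}$, where $\mathcal S_{\mathcal B}$ is the part of $\mathcal S$ inside $\mathcal B$.

Each square move has weight at most $\Delta^2$. It is also a path of four steps between neighbors: two removals, then two additions. Each pair of neighbors lies on $O(1)$ such paths. Thus

$$\sum_{t\in J^4}\mu(t)\,\mathrm{Var}(g\mid t)\le C\min\{\mathcal S,\ \Delta^2\mathcal N\}. \tag{10}$$

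*Step 4: varying $t$.* Let $I$ be the set of integer points of $[\Delta/4,\Delta/3]^2$. For each $t\in J^4$ with even sum and each $i\in I$, there is a unique state $y(t,i)$ with that $t$ and with $(y_{12},y_{13})=i$. It is an affine function of $(t,i)$.

Let $\bar g(t)$ be the average of $g(y(t,i))$ over $I$. These states form a constant fraction of the triangle, so

$$\mathbb E\big[(g-\bar g(t))^2\mid t\big]\le C\,\mathrm{Var}(g\mid t). \tag{11}$$

On $\mathcal B$ we have $\sum_ut_u=O(\sqrt N)$, so $2^zz!$ is within constant factors of $2^{N/2}(N/2)!\,N^{-\sum_ut_u/2}$. The triangles have comparable sizes. Therefore $\mu(t)$ is within constant factors of $W(t)=W_0\prod_uN^{t_u/2}/t_u!$, for some $W_0>0$.

Each factor of $W$ is unimodal on $J$. For a unimodal weight $w$ on $J$ with mode $j^*$, Cauchy–Schwarz along the path to the mode gives

$$\sum_jw(j)\big(\phi(j)-\phi(j^*)\big)^2\le|J|^2\sum_j\min\{w(j),w(j+1)\}\big(\phi(j+1)-\phi(j)\big)^2.$$

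Here $|J|^2=O(N)$, and the resulting Poincaré inequality tensorizes over the four coordinates.

Extend $\bar g$ to vectors in $J^4$ with odd sum by first changing $t_1$ by one within $J$. For adjacent $t,t'\in J^4$, the difference $\bar g(t)-\bar g(t')$ is an average over $I$ of differences of $g$ between states at bounded distance. Join these states by shortest paths of neighbors. Each pair of neighbors is used $O(1)$ times overall, and has probability comparable to $W(t)/|I|$. By Jensen's inequality, with $\lambda$ the $W$-mean of $\bar g$,

$$\sum_{t\in J^4}\mu(t)(\bar g(t)-\lambda)^2\le CN\sum_{t,t'\text{ adjacent}}W(t)\big(\bar g(t)-\bar g(t')\big)^2\le CN\mathcal N. \tag{12}$$

Equations (9) to (12) give Eq. (8). ∎
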